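# A direct proof of the stability of weak sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short direct proof of the theorem of Studniarski and Taha (2003) on the stability of a compact set of weak sharp local minimizers of a Lipschitzian function in $\mathbb{R}^n$. The proof uses only the Weierstrass theorem and the tangent line inequality for $t^m$. It keeps the original tolerances for the perturbations, and the perturbed objective need only be lower semicontinuous.

**Keywords:** weak sharp minima, stability in the sense of Hyers, growth condition, nonsmooth optimization.

## 1. Introduction

Given a function $f:\mathbb{R}^n\to\mathbb{R}$ and a nonempty set $S\subset\mathbb{R}^n$, we ask whether local solutions of the problem

$$P(f,S):\ \text{minimize } f(x) \text{ over } x\in S$$

survive a perturbation of both $f$ and $S$. We write $d_A(x):=\inf_{a\in A}\|x-a\|$ for the Euclidean distance from $x$ to a set $A$. For a nonempty compact set $W$ and $\rho>0$, we put $W_\rho:=\{x\mid d_W(x)\le\rho\}$. This set is compact, and it equals the union of the closed balls of radius $\rho$ centred in $W$.

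DEFINITION 1 *Let $W\subset S$ be compact, let $x_0\in W$, and let $m\ge1$, $\alpha>0$, $\varepsilon>0$ be real numbers. We call $W$ a* compact set of weak sharp local minimizers *for $P(f,S)$, of order $m$ and with constants $\alpha,\varepsilon$, if $f$ is constant on $W$ and*

$$f(x)\ge f(x_0)+\alpha d_W^m(x)\quad\text{for all } x\in C:=S\cap W_\varepsilon. \tag{1}$$

For the theory of weak sharp minima, see Burke and Ferris (1993) when $m=1$, and Studniarski and Ward (1999) for general $m$.

Following Hyers (1978), a minimum is called stable if all sufficiently close problems of a given class have local solutions near it. Studniarski (1989) established this property for strict local minimizers of order $m$. Studniarski and Taha (2003, Theorem 1) extended it to the sets of Definition 1, for Lipschitzian $f$ and with explicit tolerances. Their proof is the only one of that theorem known to us. It first finds a Lipschitz rank for $d_W^m$ and applies the exact penalty theorem of Clarke (1983) to $f-\alpha d_W^m$. It then minimizes a penalized version of the perturbed objective and shows that the minimizer is an interior point of $W_\varepsilon$. A second penalty argument is needed to show that this point is feasible.

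We show that the penalties can be dispensed with. We minimize the perturbed objective directly over the perturbed feasible points in $W_\varepsilon$, so that feasibility is automatic. Two estimates of $f$ at the minimizer then rule out $d_W=\varepsilon$. The argument also applies to lower semicontinuous perturbed objectives, and it allows the perturbed feasible set to lie farther from $W$. Section 2 contains this proof, and Section 3 treats the other two theorems of Studniarski and Taha.

The underlying ideas are classical in parametric optimization. Minimizing over a compact neighbourhood and excluding its boundary is the method of Robinson (1984, 1987). Applying a growth condition at an unperturbed feasible point near a perturbed solution is standard in the study of Hölder stability; see Klatte (1994), Bonnans and Shapiro (2000, Section 4.4), and Klatte and Kummer (2022). Our contribution is to observe that these ideas, together with a single tangent line, yield the theorem of Studniarski and Taha with its explicit constants. None of the results just cited is used in the proofs.

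## 2. The case of an arbitrary feasible set

All three theorems below make the following assumption on the unperturbed problem.

**(H)** *The set $W$ and the data $x_0,m,\alpha,\varepsilon,C$ are as in Definition 1, and $|f(x)-f(y)|\le K_0\|x-y\|$ for all $x,y\in W_\varepsilon$.*

We put $K:=K_0+\alpha m\varepsilon^{m-1}$.

THEOREM 1 *Assume* (H). *Fix $\beta\in(0,\alpha\varepsilon^m)$ and $r\in(0,\varepsilon]$ with $K_0r\le\alpha\varepsilon^m-\beta$. Let $\widetilde f:\mathbb{R}^n\to\mathbb{R}$ and $\widetilde S\subset\mathbb{R}^n$ satisfy the following conditions:*

(a) *$\widetilde f$ is lower semicontinuous on $W_\varepsilon$;*

(b) *$\widetilde C:=\widetilde S\cap W_\varepsilon$ is closed, and $\widetilde S$ meets $W_r$;*

(c) *for all $x\in W_\varepsilon$,*

$$|\widetilde f(x)-f(x)|<\beta/4, \tag{2}$$

$$d_C(x)\le d_{\widetilde C}(x)+\beta/(2K). \tag{3}$$

*Then $\widetilde f$ attains its minimum over $\widetilde C$. Every point at which it does so lies in $\operatorname{int}W_\varepsilon$ and is a local solution of $P(\widetilde f,\widetilde S)$.*

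*Proof.* Subtracting $f(x_0)$ from $f$ and $\widetilde f$, we may assume that $f=0$ on $W$. Pick $z\in\widetilde S\cap W_r\subset\widetilde C$. Then $f(z)\le K_0d_W(z)\le\alpha\varepsilon^m-\beta$. Since $\widetilde C$ is nonempty and compact, $\widetilde f$ attains its minimum over $\widetilde C$. Let $u$ be any minimizer. By (2),

$$f(u)<\widetilde f(u)+\beta/4\le\widetilde f(z)+\beta/4<f(z)+\beta/2\le\alpha\varepsilon^m-\beta/2. \tag{4}$$

Suppose that $d_W(u)=\varepsilon$, and let $c\in C$. Then $\varepsilon-d_W(c)\le\|u-c\|$. The convex function $t^m$, $t\ge0$, lies above its tangent at $t=\varepsilon$, so $d_W^m(c)\ge\varepsilon^m-m\varepsilon^{m-1}\|u-c\|$. Together with (1), this gives

$$f(u)\ge f(c)-K_0\|u-c\|\ge\alpha\varepsilon^m-K\|u-c\|. \tag{5}$$

By (3), $\inf_{c\in C}\|u-c\|\le\beta/(2K)$. Hence $f(u)\ge\alpha\varepsilon^m-\beta/2$, contrary to (4).

Thus $d_W(u)<\varepsilon$. This makes $W_\varepsilon$ a neighbourhood of $u$, and $u$ minimizes $\widetilde f$ over $\widetilde S\cap W_\varepsilon$. ∎

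REMARK 1 (a) *Theorem 1 of Studniarski and Taha (2003) asserts that $P(\widetilde f,\widetilde S)$ has a local solution in $\operatorname{int}W_\varepsilon$ in the special case where*

$$r=\frac{\alpha\varepsilon^m-\beta}{K_0+K},$$

*$\widetilde S$ meets $\operatorname{int}W_r$, and $\widetilde f$ is Lipschitzian on $W_\varepsilon$ with a rank below $K$. This radius is admissible above: clearly $K_0r\le\alpha\varepsilon^m-\beta$, and $r\le\varepsilon$ because $K\ge\alpha\varepsilon^{m-1}$. Their theorem is therefore proved in full.*

(b) *The first inequality in (5) is the elementary comparison that also underlies exact penalization. Here it is needed at the single point $u$.*

EXAMPLE 1 *The bound $K_0r\le\alpha\varepsilon^m-\beta$ cannot be relaxed in general, even if $\widetilde f$ is Lipschitzian with a rank below $K$. Take $n=2$, $m=\alpha=\varepsilon=1$, $W=\{0\}$ and $\beta\in(0,1)$. Put $e:=(1,0)$ and $a:=(1-\beta/4)e$. Let $S$ be the segment $[0,a]$, and let $f(x):=\|a\|-\|x-a\|$. Since $f(x)=\|x\|$ on $S$, assumption* (H) *holds with $K_0=1$ and $K=2$. Theorem 1 thus allows every $r\in(0,1-\beta]$.*

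*Now let $1-\beta<r<1-\beta/2$. Let $\widetilde S$ be the arc that runs along the axis from $re$ to $(1-\beta/2)e$, and then along the upper half of the circle $\|x-a\|=\beta/4$ to $e$. This arc lies in $W_\varepsilon$ and satisfies* (b). *Each of its points is within $\beta/4$ of $C=S$, so (3) follows from the triangle inequality.*

*On $\widetilde S$, the values of $f$ lie in $[r,1-\beta/2]$, an interval of length less than $\beta/2$. Let $\mu$ be its midpoint and put $\ell(x):=\mu-\eta\langle e,x\rangle$. For small $\eta\in(0,1)$, there is $\theta\in(0,\beta/4)$ such that $|\ell-f|\le\theta$ on $\widetilde S$. The function*

$$\widetilde f:=\max\{f-\theta,\ \min\{\ell,\ f+\theta\}\}$$

*is Lipschitzian of rank $1$, satisfies (2), and equals $\ell$ on $\widetilde S$. It decreases strictly along the arc. Hence the only local solution of $P(\widetilde f,\widetilde S)$ is $e$, which is not in $\operatorname{int}W_\varepsilon$.*

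## 3. Feasible sets given by inequalities and equalities

Let $I,J$ be finite index sets, let $g_i:\mathbb{R}^n\to\mathbb{R}$ for $i\in I\cup J$, and let

$$S=\{x\mid g_i(x)\le0\ \ (i\in I),\quad g_j(x)=0\ \ (j\in J)\}. \tag{6}$$

Perturbed functions $\widetilde g_i:\mathbb{R}^n\to\mathbb{R}$ define $\widetilde S$ in the same way. Studniarski and Taha reduce this case to the previous one through two lemmas on distances to feasible sets. Arguing directly avoids both lemmas and gives a formula for the tolerance.

THEOREM 2 *Assume* (H) *with $S$ as in (6), where $g_i$ is lower semicontinuous for $i\in I$ and $g_j$ is continuous for $j\in J$. Fix $r\in(0,\varepsilon]$ with $K_0r<\alpha\varepsilon^m$, and define*

$$p(x):=\max\Big\{\tfrac12\big(f(x)-f(x_0)-K_0r\big);\ \ g_i(x),\ i\in I;\ \ |g_j(x)|,\ j\in J\Big\},$$

$$\delta:=\inf\{p(x)\mid d_W(x)=\varepsilon\}. \tag{7}$$

*Then $\delta>0$, and the conclusion of Theorem 1 holds, with $\widetilde C:=\widetilde S\cap W_\varepsilon$, whenever*

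(a) *$\widetilde f$ and $\widetilde g_i$ $(i\in I)$ are lower semicontinuous on $W_\varepsilon$, and $\widetilde g_j$ $(j\in J)$ are continuous on $W_\varepsilon$;*

(b) *$\widetilde S$ meets $W_r$;*

(c) *$|\widetilde f-f|<\delta$ and $|\widetilde g_i-g_i|<\delta$ $(i\in I\cup J)$ on $W_\varepsilon$.*

*Proof.* The function $p$ is lower semicontinuous on the nonempty compact set $\{x\mid d_W(x)=\varepsilon\}$. It is also positive there: at a point of $S$ its first entry is positive by (1), and at any other point some constraint is violated. Hence $\delta>0$.

Pick $z\in\widetilde S\cap W_r\subset\widetilde C$. By (a), the set $\widetilde C$ is compact and $\widetilde f$ attains its minimum over it. Let $u$ be any minimizer. From $\widetilde f(u)\le\widetilde f(z)$, $u\in\widetilde S$ and (c), we obtain

$$f(u)<f(z)+2\delta\le f(x_0)+K_0r+2\delta,\qquad g_i(u)<\delta\ \ (i\in I),\qquad |g_j(u)|<\delta\ \ (j\in J).$$

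Thus $p(u)<\delta$, and (7) forces $d_W(u)<\varepsilon$. As before, $u$ is a local solution lying in $\operatorname{int}W_\varepsilon$. ∎

REMARK 2 *The radius $r=\alpha\varepsilon^m/(K_0+K)$ satisfies $r\le\varepsilon$ and $K_0r<\alpha\varepsilon^m$, so Theorem 2 of Studniarski and Taha (2003) follows. In their proof, $\delta$ is selected after an auxiliary radius that depends on $\widetilde S$. Formula (7) involves only the unperturbed problem, as the statement requires.*

For completeness, we also derive their last theorem, which dispenses with condition (b) when there are only inequality constraints. The argument for this step is theirs, in condensed form.

THEOREM 3 *In the setting of Theorem 2, let $J=\emptyset$ and $I(x_0):=\{i\in I\mid g_i(x_0)=0\}$. Assume that $g_i$ is continuous at $x_0$ for every $i\in I\setminus I(x_0)$. If $I(x_0)\ne\emptyset$, assume also that $g:=\max_{i\in I(x_0)}g_i$ satisfies*

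$$\limsup_{t\to0^+}\frac{g(x_0+tv)-g(x_0)}{t}<0\quad\text{for some } v\in\mathbb{R}^n. \tag{8}$$

*Then Theorem 2 holds without condition* (b), *provided that $\delta$ is replaced by a sufficiently small positive number, independent of the perturbation.*

*Proof.* For small $t>0$, the point $z:=x_0+tv$ lies in $W_r$ and satisfies $g_i(z)<0$ for all $i\in I$ (take $v=0$ if $I(x_0)=\emptyset$). This follows from (8) for $i\in I(x_0)$, and from continuity for the other indices. Fix such a point $z$, and decrease $\delta$ so that $0<\delta\le-g_i(z)$ for all $i\in I$. Then (c) gives $\widetilde g_i(z)<0$ for all $i\in I$. Hence $z\in\widetilde S\cap W_r$, and (b) holds. ∎
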